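# Transductive Confidence Machine is not universal in one pass with small memory

Claude

*Autonomous unpublished manuscript*

## Abstract

An invariant predictor that is valid under exchangeability can always be replaced by a Transductive Confidence Machine (TCM, or full conformal predictor) whose p-values are no larger. We show that the replacement can be very expensive when the training set is read only once. For infinitely many training set sizes $l$, we construct a binary classification problem that such a predictor solves with $O(\log^9 l)$ bits of memory. On this problem, every TCM that beats coin tossing by a fixed margin needs $\Omega(l/\log^5 l)$ bits to output its p-values. The bound holds for all strangeness measures, and it survives rounding the p-values to a precision slightly finer than $l^{-1/2}$. On a second problem, an Inductive Confidence Machine uses $(1+o(1))\log_2 l$ bits and every such TCM needs $\Omega(l)$.

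## 1 Introduction

Many learning algorithms can discard each training example after reading it. Least squares, for instance, needs only a matrix of second moments. Transductive Confidence Machine adds valid confidence information to such an algorithm by computing

$$p=\frac{\#\{i:\alpha_i\ge\alpha_{l+1}\}}{l+1},\tag{1}$$

where $\alpha_i$ measures the strangeness of the $i$th example. The $\alpha_i$ usually depend on all the data, so the obvious implementation keeps the whole training set.

Nouretdinov, Vovk, V'yugin and Gammerman [12] proved that (1) is universal in two senses. First, every predictor that is valid under exchangeability and ignores the order of the training examples is dominated by a TCM. Second, for random data and few labels, TCM comes close to every predictor valid under the iid assumption. Tibshirani, Barber and Ramdas [17] derive the first statement from classical testing theory. Vovk [19] gives the second with explicit constants, and notes that his conversion of invariant predictors preserves polynomial running time. These conversions evaluate the given predictor with each example left out in turn, so they too keep the training set.

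Could a better choice of strangeness measure preserve small memory as well? We show that in general it cannot. Section 2 proves a lower bound for every TCM that reads the training set once and outputs (1) exactly or with fine rounding. Section 3 applies it to the first universality statement: polylogarithmic memory must become almost linear. Section 4 treats the second: memory $s$ may have to become $2^{(1-o(1))s}$, and for accurate predictors and suitable $l$ this exponent is sharp.

Earlier memory bounds answer different questions. Exact selection in one pass needs linear memory [9], but this concerns one prescribed statistic, and the designer of a TCM may choose another. The bounds of [2, 14] show that learning itself can need much memory. In our main example, learning, validity and invariance can all be had together cheaply, and the cost comes from (1). We know of no earlier memory lower bound that separates all TCMs from other valid predictors.

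## 2 Bounded memory

Let $\mathbf X$ be a set of $M$ objects, $\mathbf Y=\{-1,1\}$ and $\mathbf Z=\mathbf X\times\mathbf Y$. For $z=(x,y)$ put $\bar z=(x,-y)$. We fix the training set size $l$ and put $n=l+1$. The symbol $\log$ denotes the binary logarithm, and $\|\cdot\|$ and $\operatorname{dist}$ are Euclidean.

A *predictor* receives $z_1,\dots,z_l$ and a candidate example $z$, and outputs a p-value. We use the classes of [12].

- A *Randomness Predictor* (RP) satisfies $\Pr\{p(z_n)\le\epsilon\}\le\epsilon$ for all $\epsilon$ whenever $z_1,\dots,z_n$ are iid.
- An *Invariant Exchangeability Predictor* (IEP) satisfies this for all exchangeable distributions. It is also *invariant*: its output does not depend on the order of $z_1,\dots,z_l$.
- A TCM forms the bag $S$ of $z_1,\dots,z_l$ and $z_n:=z$, sets $\alpha_i=A(S-z_i,z_i)$, and outputs (1). The strangeness measure $A$ is an arbitrary real-valued function.

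An *Inductive Confidence Machine* (ICM) [13] learns a strangeness function from the first $l-t$ examples. It then applies the rank formula to the last $t$ examples and the candidate.

At level $\epsilon\in(0,1)$, a predictor *rejects* $z$ if $p(z)\le\epsilon$. We also allow *region predictors*, which work at one level and output only the probability of rejecting $z$. In both cases, write $R(z)$ for the rejection probability. For iid data with distribution $P$, define

$$\operatorname{pow}(P)=\mathbb E\,R(\bar z_n),\qquad F(P)=\mathbb E\,p(\bar z_n).$$

These are the *power* against the false label and the mean p-value of the false label. Coin tossing, $R\equiv\epsilon$, has power $\epsilon$. Markov's inequality gives $\operatorname{pow}\ge1-F/\epsilon$.

Suppose an ICM has strangeness values in $\{0,1\}$, and that each of the events $\alpha(z_n)=1$ and $\alpha(\bar z_n)=0$ has probability at most $\beta$. The rank formula then gives

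$$F\le2\beta+\frac1{t+1}.\tag{2}$$

A predictor *has memory $s$* if its output is a function of $(\sigma_l,z)$, where $\sigma_0$ is fixed, $\sigma_i=f_i(\sigma_{i-1},z_i)$, and each $\sigma_i$ takes at most $2^s$ values. The maps $f_i$ and the output function are arbitrary. In particular, the states of an invariant predictor may depend on the order of the examples.

Our lower bounds cover two kinds of predictors. We call both *$\delta$-tight at level $\epsilon$*:

- **(a)** a TCM whose p-values are output exactly ($\delta=0$) or rounded up to a multiple of $\delta$;
- **(b)** an invariant region predictor whose error probability $\mathbb E R(z_n)$ lies in $[\epsilon-\delta,\epsilon]$ under every exchangeable distribution.

Class (b) with $\delta=0$ contains the predictive region of a smoothed TCM [20], with the random tie-breaking done after the training set has been read.

For a distribution $Q$ on $\mathbf Z$, put $\Delta_Q(x)=Q(x,1)-Q(x,-1)$. Let $Q^\eta$ be the mixture of $Q$, with weight $1-\eta$, and the uniform distribution on $\mathbf Z$, with weight $\eta$. The first proposition says that a tight predictor can only exploit correlation with *bounded* functions lying near a space of dimension $O(s)$.

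**Proposition 1** *Let a predictor with memory $s$ be $\delta$-tight at level $\epsilon$, and let $\eta\in(0,1)$. There is a random subspace $U\subseteq\mathbb R^{\mathbf X}$ of dimension at most $9s$ such that, for all $Q$,*

$$\operatorname{pow}(Q^\eta)\le\epsilon+\mathbb E\max_{u\in K_U}\langle u,\Delta_Q\rangle+6\sqrt{\frac{M}{\eta l}},\tag{3}$$

*where $K_U=\{u:\|u\|_\infty\le1,\ \operatorname{dist}(u,U)\le16\delta M/\eta\}$. The distribution of $U$ does not depend on $Q$.*

*Moreover, if a random vector $\psi$ is independent of $U$ and $\mathbb E\,\psi\psi^{\top}=\Lambda M^{-2}I$, then*

$$\mathbb E\max_{u\in K_U}\langle u,\psi\rangle\le\sqrt\Lambda\left(3\sqrt{\frac sM}+\frac{16\delta\sqrt M}{\eta}\right).\tag{4}$$

The proof exchanges inputs that lead to the same state, a standard device for symmetric and turnstile streaming algorithms [3, 4, 5, 6]. Its new point is that tightness forces the *rejection rule itself* to be almost orthogonal to all these exchanges. Inequality (4) is the orthogonality argument familiar from statistical queries [1]. We begin with a lemma whose use of conditional means follows Marton [7].

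**Lemma 1** *Let $\xi$ be uniform on a set $\mathcal C\subseteq\{-1,1\}^T$ with $|\mathcal C|\ge2^{|T|-s}$. There is a subspace $U\subseteq\mathbb R^T$ of dimension at most $9s$ such that $\operatorname{dist}(u,U)^2\le4\operatorname{Var}\langle u,\xi\rangle$ for all $u$.*

**Proof** Order $T$, and let $b_x$ be the conditional mean of $\xi_x$ given the earlier coordinates. A sign with mean $b$ has entropy at most $1-b^2/(2\ln2)$ bits. The chain rule therefore gives $\mathbb E\|b\|^2\le2s\ln2$.

The coordinates of $\xi-b$ are martingale differences, so its covariance matrix is $I-\operatorname{diag}(\mathbb Eb_x^2)$. Let $\Sigma$ be the covariance matrix of $\xi$. Since

$$\operatorname{Var}\langle u,\xi-b\rangle\le2\operatorname{Var}\langle u,\xi\rangle+2\,\mathbb E\langle u,b\rangle^2,$$

we have $I\preceq2\Sigma+G$, where $G=2\,\mathbb Ebb^\top+\operatorname{diag}(\mathbb Eb_x^2)$. The matrix $G$ is positive semidefinite and has trace at most $6s\ln2$.

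Let $U$ be spanned by the eigenvectors of $\Sigma$ with eigenvalues below $1/4$. Each such unit eigenvector $v$ satisfies $v^\top Gv>1/2$. Hence $\dim U\le12s\ln2\le9s$. Finally, $u^\top\Sigma u\ge\operatorname{dist}(u,U)^2/4$. ∎

**Proof of Proposition 1** For a bag $S$ of size $n$, let $N_S(z)$ be the multiplicity of $z$. For $z\in S$, let $R_S(z)$ be the probability of rejecting $z$ when the training bag is $S-z$. Put $R_S(z)=0$ for $z\notin S$, and

$$e(S)=\frac1n\sum_zN_S(z)R_S(z).$$

*Step 1: tightness.* Call two bags $S,S'$ of size $n$ *similar* if they have the same support and, for each $z$ in it, the predictor gives the same output on $(S-z,z)$ and $(S'-z,z)$. We claim that

$$e(S)\le\epsilon\ \text{ for all }S,\qquad|e(S)-e(S')|\le\delta\ \text{ for similar }S,S'.\tag{5}$$

In case (b) this holds because $e(S)$ is the error probability under a uniformly random ordering of $S$.

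In case (a), the rejected elements of $S$ are exactly those whose strangeness reaches some threshold. If there are none, then $e(S)=e(S')=0$. Otherwise, by (1), $e(S)$ is the unrounded p-value of the least strange rejected element. After rounding, it is therefore the largest output not exceeding $\epsilon$ among the elements of $S$. This number is the same for $S'$, which proves (5).

*Step 2: power as a correlation.* Put $\mu=\eta n/(2M)$. We may assume $\mu\ge16$, since otherwise the last term of (3) exceeds 1 and we can take $U=\{0\}$. Put $L=\lfloor\mu/2\rfloor\ge\mu/4$.

Let $P=Q^\eta$, and let $S$ be the bag of $n$ independent examples from $P$. Mark the examples drawn from the uniform component. Let $T$ be the set of objects $x$ for which each of $(x,1)$ and $(x,-1)$ has more than $L$ marked copies. The distribution of $T$ does not depend on $Q$. The number of marked copies of a given example is binomial with mean $\mu$, so Chebyshev's inequality gives $\Pr\{x\notin T\}\le8/\mu$.

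A change of measure gives $\operatorname{pow}(P)=\mathbb E[R(z_n)P(\bar z_n)/P(z_n)]$. By invariance and exchangeability,

$$\operatorname{pow}(P)-\mathbb Ee(S)=\mathbb E\sum_zR_S(z)\,\frac{N_S(z)}n\,\frac{P(\bar z)-P(z)}{P(z)}.$$

We have $\mathbb E|N_S(z)/n-P(z)|\le\sqrt{P(z)/n}$ and $nP(z)\ge\mu$. Replacing $N_S(z)/n$ by $P(z)$ therefore changes the right-hand side by at most

$$\sum_z\frac{|P(\bar z)-P(z)|}{\sqrt{nP(z)}}\le\frac2{\sqrt\mu}.$$

After the replacement, the sum equals $(1-\eta)\sum_x(R_S(x,-1)-R_S(x,1))\Delta_Q(x)$. Define

$$u_S(x)=\bigl(R_S(x,-1)-R_S(x,1)\bigr)\mathbf 1\{x\in T\}.$$

Then $\|u_S\|_\infty\le1$. Dropping the objects outside $T$ costs at most $8/\mu\le2/\sqrt\mu$ in expectation. Thus

$$\operatorname{pow}(P)\le\epsilon+(1-\eta)\,\mathbb E\langle u_S,\Delta_Q\rangle+\frac4{\sqrt\mu}.\tag{6}$$

*Step 3: the subspace.* For $\xi\in\{-1,1\}^T$, let $B_\xi$ be the sequence containing $L$ copies of $(x,\xi_x)$ for each $x\in T$, in a fixed order of the objects. All these sequences have the same length $L|T|\le l$. Some set $\mathcal C$ of at least $2^{|T|-s}$ vectors $\xi$ leads to one and the same state after $B_\xi$ is read. Choose $\mathcal C$ as a function of $T$ alone. Let $U$ be the subspace given by Lemma 1, extended by zero outside $T$.

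Fix $\xi^0\in\mathcal C$, and for $\xi\in\mathcal C$ put $S_\xi=S-B_{\xi^0}+B_\xi$. By the definition of $T$, this bag has the same support as $S$, and $S-z$ contains $B_{\xi^0}$ for every $z\in S$.

By invariance, we may present $S-z$ starting with $B_{\xi^0}$ and present $S_\xi-z$ starting with $B_\xi$, followed by the same remaining sequence. The final states coincide. So every $S_\xi$ is similar to $S$, and for $\xi,\xi'\in\mathcal C$, (5) gives

$$\frac L{2n}\,|\langle u_S,\xi-\xi'\rangle|=|e(S_\xi)-e(S_{\xi'})|\le\delta.$$

For fixed $S$ and $\xi$ uniform on $\mathcal C$, it follows that $\operatorname{Var}\langle u_S,\xi\rangle\le(\delta n/L)^2$. Lemma 1 gives

$$\operatorname{dist}(u_S,U)\le2\delta n/L\le16\delta M/\eta,$$

so $u_S\in K_U$. Since $0\in K_U$ and $4/\sqrt\mu\le6\sqrt{M/(\eta l)}$, (6) implies (3).

*Step 4: orthogonality.* Let $\Pi$ be the orthogonal projection onto $U$. For $u\in K_U$,

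$$\langle u,\psi\rangle\le\sqrt M\,\|\Pi\psi\|+(16\delta M/\eta)\,\|\psi\|.$$

Now (4) follows from $\mathbb E\|\Pi\psi\|^2\le9s\Lambda/M^2$ and $\mathbb E\|\psi\|^2=\Lambda/M$. ∎

## 3 From Invariant Exchangeability Predictors to Transductive Confidence Machines

Without a memory restriction, TCM is as good as IEP [12, Proposition 1]. Our main result shows how much memory this can take.

**Proposition 2** *For every $\gamma\in(0,1)$ there are $c,C>0$ with the following property. For infinitely many $l$ there are a set $\mathbf X$ with $|\mathbf X|\le l$, a finite family of distributions on $\mathbf Z$, and a prior on this family, such that:*

1. *some IEP with memory at most $C\log^9l$ has $F(P)\le\gamma$ for every $P$ in the family;*
2. *for every $\epsilon$, every predictor that is $\delta$-tight at level $\epsilon$ and has memory $s$, where*
$$s\le\frac{c\,l}{\log^5l},\qquad\delta\le\frac c{\sqrt l\,\log^3l},$$
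*has power at most $\epsilon+\gamma$ on average over the prior.*

*For every $\kappa>0$, the same holds with memory $l^\kappa$ in part 1, and with $s\le cl$ and $\delta\le c/\sqrt l$ in part 2. In this version $c$ also depends on $\kappa$.*

We make four comments before the proof.

First, integrating over $\epsilon$ shows that a TCM covered by part 2 has $F\ge1/2-\gamma$ on average. A uniformly random p-value has $F=1/2$.

Second, there are at most $2^{l+2M}\le2^{3l}$ bags of size at most $l$, so every TCM on this space can be implemented with $3l$ bits. The first lower bound is therefore optimal up to a polylogarithmic factor, and the second up to a constant factor.

Third, the prior does not depend on the predictor. Part 2 therefore also holds if the strangeness measure is chosen at random, independently of the data, with the random bits stored free of charge.

Fourth, some tightness assumption is necessary. The region of any IEP at one level is also the region of an unsmoothed TCM, whose strangeness measure is the indicator of rejection. So the bound cannot extend to all conservative predictive regions.

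The IEP in part 1 is least squares followed by Markov's inequality, as in conformal e-prediction [18]. It is dominated by the TCM that ranks the absolute residuals [11]. The hard distributions combine the polynomial designs of Nisan and Wigderson [10] with a signed measure orthogonal to low-degree polynomials. This follows the pattern matrix method [15], and the explicit measure is in the spirit of [16].

**Proof of Proposition 2** Take an integer $m\ge1$ and put

$$a=\left\lceil\frac{8(1+\ln m)}\gamma\right\rceil,\qquad k=4a^2m^2,\qquad\eta=\frac\gamma{6k^2}.$$

Let $q\ge k$ be a prime. Let $\mathbf X$ be the set of polynomials of degree at most $2m$ over $\mathbb F_q$, so that $M=q^{2m+1}$. Put

$$l=\left\lceil\frac{576M}{\gamma^2\eta}\right\rceil.$$

Let $\varphi(x)\in\{0,1\}^{kq}$ be the indicator of the graph $\{(i,x(i)):1\le i\le k\}$. Two different graphs share at most $2m$ points. For $\theta\in\{-1,1\}^{kq}$ define

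$$g_\theta(x)=\tfrac12\langle\theta,\varphi(x)\rangle,$$

which is an integer in $[-k/2,k/2]$.

Let $W_\theta=\{(x,y)\in\mathbf Z:g_\theta(x)=y\}$. When $W_\theta$ is non-empty, let $Q_\theta$ be uniform on it. The family consists of the distributions $Q_\theta^\eta$. The prior gives $\theta$ a weight proportional to $|W_\theta|$.

*The IEP.* Fit the labels by least squares on the features $\varphi$, using all $n$ examples including the candidate. With residuals $r_1,\dots,r_n$, output

$$p=\min\left\{1,\ \frac{\sum_ir_i^2}{n\,r_n^2}\right\},$$

taking $p=1$ if $r_n=0$. This predictor is invariant. In any bag, at most $\epsilon n$ elements receive a p-value at most $\epsilon$, so it is an IEP.

Its output is determined by the candidate and the training sums $\sum\varphi(x_i)\varphi(x_i)^\top$ and $\sum y_i\varphi(x_i)$. Its memory is therefore at most

$$(kq+1)^2\log(2l+1).\tag{7}$$

Under $Q_\theta^\eta$, only the uniform component contributes to the squared error of $g_\theta$. Hence

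$$v:=\mathbb E(y-g_\theta(x))^2\le\eta(1+k^2/4)\le\eta k^2/2.$$

Let $r_n$ be the last residual when the true label is used. Let $H$ be the least-squares projection matrix, which depends only on the objects and has trace at most $kq$. Exchangeability gives $\mathbb Er_n^2\le v$ and $\mathbb EH_{nn}\le kq/n$. So, outside an event of probability at most $4v+4kq/n$, we have $|r_n|\le1/2$ and $H_{nn}\le1/4$.

With the false label, the last residual becomes $r_n-2y_n(1-H_{nn})$. Outside the exceptional event, its absolute value is at least 1. The sum of squared residuals with the false label is at most $\sum_{i\le l}(y_i-g_\theta(x_i))^2+k^2$. Therefore

$$F\le5v+\frac{4kq+k^2}n\le\frac\gamma2+\frac{5kq}l\le\gamma,\tag{8}$$

where the last step uses $kq\le M$.

*A signed measure.* Let $f$ be a polynomial of degree at most $2m$. Then $(f(t)-f(-t))/(2t)$ is a polynomial of degree at most $m-1$ in $t^2$. Interpolating it at $t=a,2a,\dots,ma$ gives

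$$\frac{f(1)-f(-1)}2=\sum_{i=1}^m\lambda_i\,\frac{f(ai)-f(-ai)}{2ai},\qquad\lambda_i=\prod_{\substack{1\le j\le m\\ j\ne i}}\frac{1-a^2j^2}{a^2i^2-a^2j^2}.$$

The coefficients satisfy

$$|\lambda_i|\le\prod_{j\ne i}\frac{j^2}{|i^2-j^2|}=\frac{2(m!)^2}{(m-i)!\,(m+i)!}\le2.$$

Put $w_{\pm1}=\pm1/2$ and $w_{\pm ai}=\mp\lambda_i/(2ai)$, and let $w_j=0$ for all other integers $j$. Then

$$\sum_jw_jf(j)=0\ \ (\deg f\le2m),\qquad\sum_{|j|>1}|w_j|\le\frac{2(1+\ln m)}a\le\frac\gamma4,\qquad\sum_jw_j^2\le1.\tag{9}$$

*Orthogonality.* From now on, let $\theta$ be *uniform* on $\{-1,1\}^{kq}$. For each $x$, the event $g_\theta(x)=j$ has probability $\pi_j=2^{-k}\binom k{k/2+j}$. We have $\pi_0\ge1/\sqrt{2k}$ and, for $|j|\le am$,

$$\frac{\pi_j}{\pi_0}=\prod_{i=1}^{|j|}\left(1-\frac{2i-1}{k/2+i}\right)\ge1-\frac{2j^2}k\ge\frac12.$$

So $\pi_j\ge1/(6am)$ on the support of $w$. Define

$$\psi_\theta(x)=\frac{w_{g_\theta(x)}}{M\,\pi_{g_\theta(x)}}.$$

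Then $\mathbb E\psi_\theta(x)^2=\Lambda/M^2$, where $\Lambda=\sum_jw_j^2/\pi_j\le6am$.

Let $\Phi$ be a function of at most $2m$ of the $k$ signs of $\theta$ on the graph of $x$. Then $\mathbb E[\Phi\mid g_\theta(x)=j]$ is a polynomial in $j$ of degree at most $2m$. This is the symmetrization of [8]: expand $\Phi$ in indicators that $t\le2m$ given signs are all positive, and note that such an indicator has conditional mean $\binom{k/2+j}t/\binom kt$. By (9), $\mathbb E[\psi_\theta(x)\Phi]=0$.

Now take $x'\ne x$ and condition on all the signs off the graph of $x$. Then $\psi_\theta(x')$ becomes such a function $\Phi$. Hence

$$\mathbb E\,\psi_\theta\psi_\theta^\top=\Lambda M^{-2}I.$$

*The lower bound.* Since $\mathbb E|W_\theta|=2\pi_1M$, the prior has density $|W_\theta|/(2\pi_1M)$ relative to the uniform distribution. Multiplying $\Delta_{Q_\theta}$ by this density gives the vector

$$\psi^0_\theta(x)=\frac{\mathbf 1\{g_\theta(x)=1\}-\mathbf 1\{g_\theta(x)=-1\}}{2\pi_1M},$$

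which is zero when $W_\theta$ is empty. So the prior average of the middle term of (3) is $\mathbb E\max_{u\in K_U}\langle u,\psi_\theta^0\rangle$, with $\theta$ uniform and independent of $U$.

By (9), $\mathbb E\|\psi_\theta-\psi^0_\theta\|_1=\sum_{|j|>1}|w_j|\le\gamma/4$. Since $\|u\|_\infty\le1$, replacing $\psi^0_\theta$ by $\psi_\theta$ costs at most $\gamma/4$. This is where boundedness matters: the function $g_\theta$ lies in a space of dimension at most $kq$ and predicts perfectly under $Q_\theta$, but it need not be bounded by 1.

The last term of (3) is at most $\gamma/4$ by the choice of $l$. By (4), the average power is at most

$$\epsilon+\frac\gamma2+\sqrt{6am}\left(3\sqrt{\frac sM}+\frac{16\delta\sqrt M}\eta\right).$$

We have $\eta=\Theta((am)^{-4})$ and $l=\Theta(M(am)^4)$, with constants depending only on $\gamma$. So there is $c_0=c_0(\gamma)>0$ such that the average power is at most $\epsilon+\gamma$ whenever

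$$s\le\frac{c_0\,l}{(am)^5},\qquad\delta\le\frac{c_0}{(am)^{5/2}\sqrt l}.\tag{10}$$

*Choice of parameters.* For the first version, let $m\to\infty$ and take a prime $q\in[k,2k]$. Since $\log l\ge(2m+1)\log k$, we have $am=O(\log l)$. Then (7) is $O(\log^9l)$, and (10) gives part 2.

For the second version, fix $m$ with $2/(2m+1)<\kappa$ and let $q\to\infty$. Then $am$ is constant, and (7) is $O(l^{2/(2m+1)}\log l)$, which is eventually at most $l^\kappa$. ∎

Exact validity is cheap on the same family if invariance is given up. Train the IEP on the first half of the training set, where the bound $F\le\gamma$ of (8) still holds. Call an example strange if its p-value is at most $\sqrt\gamma$, and calibrate on the second half. By (2), the resulting ICM has $F\le3\sqrt\gamma$, and it needs only one additional counter. Its smoothed version has error probability exactly $\epsilon$.

Thus, on this family and for $\gamma$ small relative to $\epsilon$, a region predictor of high power can have any two of invariance, exact validity under exchangeability and polylogarithmic memory. It cannot have all three.

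## 4 From Randomness Predictors to Transductive Confidence Machines

When the competing predictor need not be invariant, a simpler problem gives a larger gap. Let $\mathbf X=\{0,1\}^d$ with $d\ge2$. For $\theta\in\{0,1\}^d$, let $Q_\theta$ draw $x$ uniformly and label it $(-1)^{\theta\cdot x}$. Then $Q_\theta^\eta$ flips this label with probability $\eta/2$.

**Proposition 3** *Let $\gamma\in(0,1)$ and $\eta=\gamma/8$. There are $c,C>0$, depending only on $\gamma$, such that for all $d\ge2$ and $l\ge C2^d$:*

1. *some ICM with memory at most $d+C\log d$ has $F(Q_\theta^\eta)\le\gamma$ for every $\theta$;*
2. *every predictor that is $\delta$-tight at level $\epsilon$, with $\delta\le c2^{-d/2}$ and memory at most $c2^d$, has power at most $\epsilon+\gamma$ on average over uniform $\theta$.*

For $l=\lceil C2^d\rceil$, the ICM uses $(1+o(1))\log l$ bits. A TCM needs $\Omega(l)$ bits, which is within a constant factor of storing the training bag. The next proposition limits the size of such a gap.

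**Proposition 4** *Let $\gamma\in(0,1/9]$ and $l\ge4^s/\gamma^3$. For every RP with memory $s$ there is a TCM with memory at most $2^s\log(l+1)$ such that, for every $P$, if the RP has $F(P)\le\gamma^2/4$ then the TCM has $F(P)\le9\gamma$.*

Fix a small $\gamma$, apply Proposition 3 with $\gamma^2/4$ in place of $\gamma$, and take $l=2^{3d}$. For large $d$ both propositions apply, with $s=d+O(\log d)$. Together they show that the worst-case memory of the conversion in Proposition 4 is $2^{(1+o(1))s}$ at these training set sizes.

**Proof of Proposition 3** Here $M=2^d$. For uniform $\theta$ we have $\mathbb E\,\Delta_{Q_\theta}\Delta_{Q_\theta}^\top=M^{-2}I$. Part 2 follows from (3) and (4) with $\Lambda=1$.

For part 1, put $b=\lceil\log(1/\eta)\rceil$ and $D=3b+2d$. Reserve the last $t=\lceil1/\eta\rceil$ examples for calibration. On the other examples, test the parities one at a time in a fixed order.

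Each test uses fresh examples and a counter that starts at $b$. The counter gains 1 for a correct prediction and loses 3 for a mistake. If it falls to 0 or below, we move to the next parity. If it reaches $D$, we accept the current parity and end the search. If the examples or the parities run out, we keep the last parity tested. An example is strange if the chosen parity misclassifies it. The memory is $d+O(\log d)$.

We analyse the search on an unlimited stream.

- For the true parity, $2^{-\text{counter}}$ is a supermartingale, because $(1-\eta/2)/2+8\eta/2\le1$. So this parity is discarded with probability at most $2^{-b}\le\eta$. The drift is at least $1/2$, so its test has expected length at most $2D$.
- Any other parity errs with probability $1/2$, and $2^{\text{counter}/2}$ is a supermartingale. So it is accepted with probability at most $2^{-(D-b)/2}\le\eta/M$. The drift is $-1$, so its test has expected length at most $b+2$.

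The expected length of the search is thus at most $M(b+2)+2D$. For large $C$, the length exceeds $l-t$ with probability at most $\eta$. Hence the true parity is chosen with probability at least $1-3\eta$. Applying (2) with $\beta=7\eta/2$ gives $F\le8\eta=\gamma$. ∎

**Proof of Proposition 4** Each final state of the RP defines a classifier, which chooses a label with the largest p-value. List these classifiers; there are at most $2^s$ of them.

Suppose the RP has $F(P)\le\gamma^2/4$. A mistake on the test example implies $p(z_n)\le\gamma/2$ or $p(\bar z_n)>\gamma/2$, so it has probability at most $\gamma$. The final state is independent of $z_n$. Hence some classifier $h^*$ in the list has error probability at most $\gamma$.

Put $j=\lceil2\gamma l\rceil\le3\gamma l$. For a bag $S$ of size $n$, let $h_S$ be the first classifier with at most $j$ mistakes on $S$, or the first in the list if there is none. Define a TCM by $\alpha_i=\mathbf 1\{h_S(x_i)\ne y_i\}$. It only needs the number of training mistakes of each classifier, which gives the stated memory.

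Consider three events concerning the training set.

- Some classifier makes exactly $j$ mistakes. By Stirling's bounds, any binomial distribution with $l$ trials gives $j$ probability at most $\sqrt{l/(2\pi j(l-j))}\le1/\sqrt j$. So this event has probability at most $2^s/\sqrt j\le\gamma$.
- The classifier $h^*$ makes more than $j$ mistakes. By Chebyshev's inequality, this has probability at most $1/(\gamma l)$.
- Some classifier with error probability above $4\gamma$ makes at most $j$ mistakes. By Chebyshev's inequality, this has probability at most $4\cdot2^s/(\gamma l)$.

These probabilities sum to at most $\gamma+5\gamma^2\le2\gamma$. Outside the three events, $h_S$ does not depend on the candidate example, has error probability at most $4\gamma$, and makes at most $j$ mistakes on $S$. If it classifies $z_n$ correctly, then $p(\bar z_n)\le j/n\le3\gamma$. Altogether, $F\le2\gamma+4\gamma+3\gamma=9\gamma$. ∎

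## 5 Future research

The results leave three questions open.

- Proposition 2 gives a gap of polylogarithmic against $l/\log^5l$, or of $l^\kappa$ against $\Omega(l)$. Is there a problem on which an IEP needs polylogarithmic memory and every useful TCM needs $\Omega(l)$?
- Our almost linear bounds tolerate an imprecision $\delta$ of about $l^{-1/2}$. How does the necessary memory decrease as $\delta$ grows towards a constant?
- Step 3 of the proof of Proposition 1 uses the restriction to one pass. How many passes allow a TCM to match a given IEP with only a polynomial increase in memory?
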